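\documentclass[aip,jmp,amsmath,amssymb,reprint,onecolumn]{revtex4-2}
\usepackage{mathtools}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\begin{document}

\title{Exact Learning of Generative Models in a Single Vesicle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Must a chemical system be infinitely large, or learn infinitely slowly, to settle on exactly the best model of its surroundings? We show that neither limit is needed. For any detailed balanced chemical reaction network with finitely many states and rational Boltzmann factors, we construct a finite stochastic mass-action controller under which the network's stationary distribution is exactly the model of least relative entropy to the environment. The environment may be any irreducible Markov chain whose finitely many states can all be sensed, and its rates are unknown and arbitrary. Without hidden units, one controller serves all environments whose probabilities exceed a given positive threshold. With hidden units and parameters confined to a box, one controller attains the global optimum for all environmental distributions outside a set of arbitrarily small measure. Certain rate constants must be equal, but no timescales need be separated. The molecular counts have finite mean but are unbounded, and this cannot be avoided: a network with bounded counts can learn a fully visible Boltzmann machine exactly if and only if its graph is a forest. We do not bound the size of the controller or its convergence time.
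\end{abstract}

\maketitle

\section{Introduction}
Some biochemical circuits return to exactly the same output after a disturbance, and do so because of their structure \cite{barkai}. This exactness is notable because a cell may hold only a few copies of each component. Noise at low copy number usually shifts the steady state of a nonlinear circuit, so it is natural to ask which exact behaviors survive it.

Learning is a demanding test case, since the quantity to be regulated is an entire probability distribution. Detailed balanced chemical reaction networks (dbCRNs) are generative models that include Boltzmann machines, and their parameters can be set by auxiliary potential species \cite{cbm,dbcrn}. Poole, Ouldridge and Gopalkrishnan \cite{pog} asked whether a micron-scale compartment can learn these parameters by itself. They gave a feedback circuit that performs gradient descent on the relative entropy in a limit with infinitely many vesicles, infinitely many potential molecules and infinitely fast equilibration. They also showed that its fully stochastic version can go extinct. With hidden units, moreover, gradient descent need not find the best model.

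Other exact results concern either concentrations or averages. Deterministic networks can compute maximum likelihood estimates \cite{gopal,em}, and the functions that they stabilize are the algebraic ones \cite{hemery}. In stochastic networks, antithetic feedback fixes a mean exactly \cite{briat}, and arithmetic can be carried out on stationary means \cite{moon}. A prescribed distribution can be approximated arbitrarily well \cite{cappelletti}, and a distribution can be regulated approximately by an abundant controller \cite{kim}. Stochastic networks can also simulate Turing machines, but only with some chance of error, because no reaction detects that a species is absent \cite{scwb}. These errors can be corrected in the long run by letting the molecular count grow forever \cite{cummings}, which leaves no stationary distribution.

In this paper we show that a single vesicle in a stationary state can hold exactly the optimal model of an unknown, fluctuating environment, under the assumptions of Section \ref{sec:overview}. The dbCRN runs freely and is touched only through its potential species. The main tools are a zero test whose errors cancel exactly and a procedure that exactly erases the memory of a molecular count. We also prove that networks with bounded counts cannot do the same, already for a Boltzmann machine with three nodes.

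\section{Background}
\subsection{Detailed Balanced Chemical Reaction Networks}
All networks have stochastic mass-action kinetics in unit volume: in state $s$, a reaction with inputs $I$ and rate constant $k$ fires at rate $k\prod_i s_i!/(s_i-I_i)!$. In a dbCRN each species $S_i$ has an energy $G_i$, and every reaction is reversible with $k^+/k^-=e^{-\Delta G}$. On the set $\Gamma$ of reachable states the equilibrium is proportional to $\mu(s)=\prod_i e^{-G_is_i}/s_i!$ \cite{ack}. \emph{We assume that $\Gamma$ is finite and that each $e^{-G_i}$ is rational.}

Declare the species $S_1,\dots,S_d$ trainable. Lowering each of their energies by $\log c_i$ gives the model
\begin{equation}
\pi_c(s)=\frac{1}{Z(c)}\,\mu(s)\prod_{i=1}^d c_i^{s_i},\qquad c\in(0,\infty)^d .
\end{equation}
For example, the edge-species chemical Boltzmann machine (ECBM) of a graph has an ``on'' species for each node and each edge \cite{cbm}. Training these gives every Boltzmann machine on that graph.

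\subsection{Potential Species}
Following Refs.~\onlinecite{dbcrn,pog}, we set $c$ through potential species. Each trainable species has a pool of $M$ molecules, each in a form $P_i^0$ or $P_i^1$. A reaction that raises $s_i$ by some amount now also converts that many $P_i^1$ into $P_i^0$, and its reverse converts them back. Any $M\geq1$ that is at least the largest such amount will do. Write $p_i$ for the count of $P_i^1$, and set
\begin{equation}\label{eq:Pi}
\Pi_c(s,p)=\pi_c(s)\prod_{i=1}^d\binom{M}{p_i}\frac{c_i^{p_i}}{(1+c_i)^M}
\;\propto\;\mu(s)\prod_{i=1}^d\frac{c_i^{\,s_i+p_i}}{p_i!\,(M-p_i)!}.
\end{equation}
The potentiated network is detailed balanced and conserves each $s_i+p_i$. It therefore leaves $\Pi_c$ invariant for every $c$. Under $\Pi_c$ the pools fluctuate, but $s$ has exactly the law $\pi_c$.

\subsection{Environments and Learning}
Let $\mathcal V$ be the set of values that the visible species take on $\Gamma$, and let $\Delta$ be the simplex of distributions on $\mathcal V$. Fix a finite set $\mathcal X$ and a map from $\mathcal X$ to $\mathcal V$. An \emph{environment} is any irreducible continuous-time Markov chain on $\mathcal X$. Its state $x$ is signaled by one molecule $Q_x$, which acts on the vesicle only as a catalyst. The image of its stationary law in $\Delta$ is denoted $\psi$. We also allow a \emph{bath}, in which the $Q_x$ have constant positive concentrations that sum to one.

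Learning means minimizing the relative entropy $\mathbb D(\psi\,\|\,\pi_c^V)$ over $c$, where $\pi_c^V$ is the visible marginal. There are no hidden units when $\mathcal V=\Gamma$. In that case, if $\psi>0$, Birch's theorem \cite{birch} says that exactly one member $\hat\pi(\psi)$ of the family $\{\pi_c\}$ gives the trainable species the same means as $\psi$, and that it is the minimizer.

\subsection{Bernoulli Factories}
A Bernoulli factory turns samples from an unknown distribution into a coin whose bias is a prescribed function of that distribution \cite{keane}. Finite automata yield only rational functions \cite{mossel}, whereas algorithms with reliable unbounded memory yield analytic ones \cite{nacu,huber}. Our controller is a chemical Bernoulli factory. It has to work without independent samples, without reliable memory, and without a way to return to a blank state.

\section{Results Overview}\label{sec:overview}
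A \emph{controller} is a finite network whose reactions each have two reactants. It consists of one leader molecule with finitely many forms, two catalyst molecules, and some \emph{counters}, which are species of unbounded count. Rate constants are \emph{admissible} if the dbCRN has the ratios $k^+/k^-$ fixed by its energies and the controller satisfies the equalities listed in Section \ref{sec:construction}. No rate has to be large or small relative to another.

We say that a controller \emph{exactly realizes} $c$ in an environment if the joint process is non-explosive and its law converges in total variation to a stationary law
\begin{equation}
\omega\otimes\Pi_c ,
\end{equation}
where $\omega$ is a law for the environment and the controller with finite mean counts. The leader starts in its initial form, while the counters, the pool compositions, $s\in\Gamma$ and the environment may start anywhere. The product form means that the vesicle's state is independent of the current state of the environment, so the vesicle is not merely copying what it sees.

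\medskip\noindent\textbf{Theorem 1 (exact learning).}
\emph{(a) Suppose that there are no hidden units, and let $\eta>0$. There is a controller which, for all admissible rate constants and in every environment with $\min_v\psi(v)\geq\eta$, exactly realizes a parameter $c$ with $\pi_c=\hat\pi(\psi)$.}

\emph{(b) Allow hidden units, and let $\Theta\subset(0,\infty)^d$ be a compact box with rational corners. There is a closed set $\mathcal N\subset\Delta$ of measure zero with the following property. For every compact $K\subset\Delta\setminus\mathcal N$ there is a controller with three counters which, for all admissible rate constants and in every environment with $\psi\in K$, exactly realizes a global minimizer of $\mathbb D(\psi\,\|\,\pi_c^V)$ over $\Theta$.}

\medskip
In (b) the complement of $K$ can have arbitrarily small measure. In neither part does $\psi$ have to belong to the model.

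Both parts follow from a statement that is not specific to learning. Let $K\subset\Delta$ be compact. Call a continuous map $c:K\to\mathbb R^d$ \emph{regular algebraic} if there is a polynomial map $E=(E_1,\dots,E_d)$ with rational coefficients such that, for all $\psi\in K$,
\begin{equation}\label{eq:regular}
E(c(\psi),\psi)=0\qquad\text{and}\qquad \partial_cE(c(\psi),\psi)\text{ is invertible}.
\end{equation}

\noindent\textbf{Theorem 2 (exact clamping).}
\emph{For every regular algebraic $c:K\to(0,\infty)^d$ there is a controller with $d+2$ counters which, for all admissible rate constants and in every environment with $\psi\in K$, exactly realizes $c(\psi)$. Three counters suffice if each $E_i$ involves only $c_i$ and $\psi$.}

\medskip
For instance, take a deterministic mass-action network with rational rate constants and catalytic inputs $\psi\in K$. Any continuous branch of positive steady states with invertible Jacobian is regular algebraic, so one vesicle can reproduce it with no finite-size bias. Our last result shows that the counters are needed.

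\medskip\noindent\textbf{Theorem 3 (bounded networks).}
\emph{Let the model be the fully visible ECBM of a finite graph.}

\emph{(a) If the graph is a forest, a controller with no counters exactly realizes the optimum, for all admissible rate constants and in every environment with $\psi>0$.}

\emph{(b) Suppose that the graph has a cycle. Let $\mathcal X=\mathcal V$, and let the environment be the bath $\psi$ or the chain that jumps to $x$ at rate $\psi(x)$. Take any stochastic mass-action network with catalytic inputs $Q_x$, with fixed rate constants and initial state, that has finitely many reachable states. The long-run law of any fixed function of its state equals $\hat\pi(\psi)$ only for a set of $\psi$ of measure zero.}

\section{Stochastic Potential Clamping and Bounded CRNs}
In one case the circuit of Ref.~\onlinecite{pog} is already exact in a single vesicle. Take its birth-death example, with $Q$ held at a constant level $q$:
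\begin{equation}
\emptyset\xrightleftharpoons[k^-]{k^+}S+P,\qquad P+S\xrightarrow{\epsilon}2P+S,\qquad P+Q\xrightarrow{\epsilon}Q .
\end{equation}
Let $\chi$ be the negative binomial law defined by $(k^-+\epsilon)(p+1)\chi(p+1)=(k^+/q+\epsilon p)\chi(p)$. Then $e^{-q}q^s\chi(p)/s!$ solves the stationary master equation for all rate constants. Indeed, after division by the Poisson factor the flux into $(s,p)$ is
\[
s\,[k^+/q+\epsilon(p-1)]\,\chi(p-1)+q(k^-+\epsilon)(p+1)\,\chi(p+1)=[(k^-+\epsilon)sp+k^++\epsilon qp]\,\chi(p),
\]
which is the flux out. Fluctuating potentials therefore need not distort the learned distribution.

Here the optimal parameter is simply $q$. In general it is an irrational function of the data. For the Boltzmann machine on a triangle it is given by the root of a cubic \cite{bartlett}, and graphical models have rational maximum likelihood estimates only when they are decomposable \cite{gms}. The long-run law of a finite Markov chain, however, is rational in its rates. This is the obstruction behind Theorem 3, which is proved in SI \ref{si:bounded}. It is the chemical counterpart of the limit on finite automata in Ref.~\onlinecite{mossel}.

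\section{Exact Clamping CRN}\label{sec:construction}
Each form $L$ of the leader carries out one of six instructions. Below, $F_0$ and $F_1$ are catalysts present in one copy each, $X$ is a counter of count $n$, and primes mark the leader's next form.
\begin{equation}
\begin{aligned}
&\text{flip:}&& L+F_j\to L'_j+F_j\quad(j=0,1)\\
&\text{add:}&& L+F_0\to L'+F_0+X\\
&\text{remove:}&& L+X\to L'\\
&\text{peek:}&& L+X\to L'_{\rm yes}+X,\qquad L+F_0\to L'_{\rm no}+F_0\\
&\text{sense:}&& L+Q_x\to L'_x+Q_x\quad(x\in\mathcal X)\\
&\text{write $b$ to pool $i$:}&& L+P_i^j\to L'+P_i^b\quad(j=0,1).
\end{aligned}
\end{equation}
Admissibility requires that the two reactions of each flip or peek have equal rate constants, that all sensing reactions share a constant $k_s$, and that all writing reactions share a constant $k_w$. A peek then answers yes with probability $n/(n+1)$. A write replaces a uniformly chosen molecule of the pool, after a wait that does not depend on the pool. We only remove a molecule that is known to be present.

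The leader cycles through $i=1,\dots,d$ forever. \emph{Round} $i$ has four stages:
\begin{enumerate}
\item[(a)] Generate a bit $b$ that equals 1 with probability $c_i/(1+c_i)$.
\item[(b)] Reset every counter.
\item[(c)] Sense until a fixed state $x_0$ is seen.
\item[(d)] Write $b$ to pool $i$.
\end{enumerate}
Writing an independent bit of this bias preserves $\Pi_c$. There are three difficulties in producing one.

First, successive readings of the environment are correlated. We convert them into independent samples with the Markov chain tree theorem, in the spirit of Refs.~\onlinecite{agt,lovasz}. This works at any speed of the environment.

Second, an irrational bias requires an unbounded computation, and a peek can mistake a nonempty counter for an empty one. We do not try to detect such mistakes. Whenever the leader has \emph{confirmed} that a counter is nonempty, it sometimes reports ``zero'' on purpose and reverses the sign of its eventual answer. Deliberate and accidental mistakes are given equal probability. Every erroneous computation is then matched by one of opposite sign, and only correct computations contribute to the mean. The idea resembles probabilistic error cancellation in quantum circuits \cite{temme}.

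Third, molecules left in the counters are correlated with $b$ and affect the next round. A counter cannot be emptied with certainty. It can, however, be brought from any count to \emph{exactly} the same fixed distribution. Stage (b) does this, and stage (c) similarly erases the correlation between $b$ and the environment.

The subroutines are built in SI \ref{si:sub}, stage (a) in SI \ref{si:bit}, and the proof of Theorem 2 is completed in SI \ref{si:stationary}.

\section{Exact Learning CRNs with Hidden Units}
With hidden units the relative entropy may have many local minima, and the global minimizer can jump as $\psi$ varies. The jumps occur where two sums of logarithms are equal, so they need not lie on an algebraic set. Nevertheless, we show in SI \ref{si:learning} that outside a closed set of measure zero a global minimizer varies continuously, and that each of its coordinates is a simple root of a polynomial. This holds even if the parameters are not identifiable or the minimizer lies on the boundary of $\Theta$. Theorem 2 does not require $K$ to be connected, so one controller follows the correct branch on each side of a jump.

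The learned parameters are stored in the pools. At stationarity $p_i/M$ has mean $c_i/(1+c_i)$ and variance at most $1/(4M)$. If the leader is removed from the stationary system at a fixed time, the remaining detailed balanced network keeps the law $\Pi_c$ forever, with no further contact with the environment.

\section{Discussion}
An infinite ensemble and a separation of timescales are not requirements for exact chemical learning. For Boltzmann machines with cycles, the resource that is required is a molecular count with no fixed upper bound, and a finite mean is enough.

Our result concerns what is possible, and the controller is far less simple than the circuit of Ref.~\onlinecite{pog}. It does not perform gradient descent. A polynomial approximation to the map from $\psi$ to the optimum is compiled into the leader, and the counters remove the remaining error. The number of leader forms depends on $K$ and may be enormous. We make no claim for $\psi\notin K$. The controller's reactions are irreversible, so we also make no claim about thermodynamic cost.

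Three questions remain open here. Can a controller be exact when part of the environment cannot be sensed? Can one controller serve almost every $\psi$ at once? And can exactness be kept when all reactions are reversible and the driving force is finite?

\section{Supplementary Information}
Throughout, $C$ denotes finite constants that may depend on the network, its rate constants and the environment, but not on the current state. Statements about a subroutine hold conditionally on the entire history before it starts. Every call has its own leader forms and there is no recursion, so the network is finite. Choices with fixed rational probabilities are made by flips and rejection.

\subsection{Subroutines}\label{si:sub}
\noindent\textbf{Claim 1 (sampling):} The leader can draw a sample from $\psi$ in expected time at most $C$.

\noindent\textbf{Proof:} Let $\Lambda$ be the generator of the environment. Two consecutive readings are related by the stochastic matrix $R=k_s(k_s-\Lambda)^{-1}$. It has positive entries and the same stationary law as $\Lambda$. For a bath, each row of $R$ is the vector of concentrations.

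Pick a root $r\in\mathcal X$ uniformly. For each $x\neq r$, sense until $x$ is seen, sense once more, and record an arrow from $x$ to the result. By the strong Markov property the arrows are independent with laws $R(x,\cdot)$. Accept $r$ if they form a spanning tree directed toward $r$, and otherwise start again. The Markov chain tree theorem \cite{tree} says that the stationary probability of $r$ is proportional to the sum, over these trees, of the product of the entries of $R$ along the arrows. So the accepted root has the stationary law, and we return its image in $\mathcal V$. Each attempt has bounded expected duration and a fixed positive chance of acceptance. \hfill$\square$

\medskip\noindent\textbf{Claim 2 (choosing):} Let $f_1,\dots,f_k$ be polynomials with nonnegative rational coefficients in the numbers $\psi(v)$ and the counts $n_j$, of degree at most $D_j$ in $n_j$. Let $f=\sum_l f_l$. There is a subroutine $\mathrm{choose}[f_1:\dots:f_k]$ which, whenever $f>0$, returns $l$ with probability $f_l/f$. It leaves the counters unchanged and takes expected time at most $C\prod_j(1+n_j)^{D_j}/f$.

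\noindent\textbf{Proof:} Pick an index $l$ and a monomial of $f_l$ with probability proportional to its coefficient. For each factor $\psi(v)$, draw a sample and require it to be $v$. If $n_j$ has exponent $e$, peek $D_j$ times at counter $j$, and require $e$ answers yes followed by $D_j-e$ answers no. This has probability $n_j^e/(1+n_j)^{D_j}$. Return $l$ if all requirements are met, and otherwise start again. An attempt returns $l$ with probability a constant times $f_l/\prod_j(1+n_j)^{D_j}$, and has bounded expected duration. \hfill$\square$

\medskip
Fix $\kappa=200$. Let $B(n)=\binom{n+\kappa}{\kappa}$, a polynomial with positive coefficients and $B(0)=1$. Let $\nu$ be the law on the nonnegative integers with $\nu([n,\infty))=1/B(n)$. Then
\[
\nu(n)=\frac{\kappa}{(n+1+\kappa)B(n)},
\]
and $\nu$ has finite moments of every order below $\kappa$.

\medskip\noindent\textbf{Claim 3 (resetting):} From any count $n$, a counter can be given exactly the law $\nu$ in expected time at most $C(1+n)$.

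\noindent\textbf{Proof:} Run $\mathrm{choose}[1:B(n+1)-1]$. The first outcome has probability $\nu((n,\infty))$. Below, $m$ is the current count.

After the first outcome, add a molecule, and then repeatedly use $\mathrm{choose}[m+1:\kappa]$ to add another or stop. These odds equal $\nu((m,\infty)):\nu(m)$, so the final count has law $\nu$ conditioned on exceeding $n$.

After the second outcome, repeatedly use $\mathrm{choose}[(B(m)-1)(m+1+\kappa):\kappa]$ to remove a molecule or stop. These odds equal $\nu([0,m)):\nu(m)$. So no removal is attempted at $m=0$, and the final count has law $\nu$ conditioned on being at most $n$.

The mixture of the two cases is $\nu$. In every choice the sum of the weights is a positive polynomial in one variable of full degree, so the choice takes expected time at most $C$. The number of choices is at most two more than the net change in the count. \hfill$\square$

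\medskip
The leader also remembers a sign $\sigma=\pm1$. Let $h$ be a constant, or a polynomial in the count of a counter other than $X$, such that $h-1$ has nonnegative rational coefficients. The subroutine $\mathrm{test}(X,h)$ first runs $\mathrm{choose}[1:hn]$. On the first outcome it answers ``zero''. Otherwise it removes a molecule, leaving $n'=n-1$, and runs
\begin{equation}\label{eq:test}
\mathrm{choose}\big[\,h+1\;:\;(h-1)(1+h(n'+1))\;:\;2hn'\,\big].
\end{equation}
On the first outcome it restores the molecule, reverses $\sigma$, and answers ``zero''. On the second it answers ``nonzero''. On the third it aborts.

\medskip\noindent\textbf{Claim 4 (testing):} If $n=0$, the test answers ``zero'' and changes nothing. If $n\geq1$, it answers ``nonzero'', with one molecule removed, with probability $(h-1)/(h+1)$. In that case the answers ``zero'' with and without reversal of $\sigma$ are equally likely, and both leave the counters unchanged.

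\noindent\textbf{Proof:} The case $n=0$ is immediate. For $n\geq1$, the choice (\ref{eq:test}) is reached with probability $hn/(1+hn)$, and its weights sum to $hn(h+1)$. Each kind of ``zero'' therefore has probability $1/(1+hn)$, and ``nonzero'' has probability $(h-1)/(h+1)$. \hfill$\square$

\subsection{Generating a Bit with Algebraic Bias}\label{si:bit}
Put $y_i=(c_i-1)/(c_i+1)\in(-1,1)$. Stage (a) needs a random sign with mean $y_i$. Substituting $c_i=(1+y_i)/(1-y_i)$ into $E$ and clearing denominators shows that $y$ is regular algebraic, and we now write $E$ for its equations. Set
\[
\gamma=(1-1/\kappa)\,\nu(0)^{d+2}.
\]
We use P\'olya's theorem \cite{hlp} in the following form: a polynomial with rational coefficients that is strictly positive on $\Delta$ agrees on $\Delta$ with a polynomial with nonnegative rational coefficients.

\medskip\noindent\textbf{Claim 5:} There are a rational $\delta>0$, a polynomial map $y^0(\psi)$ with rational coefficients, and finitely many polynomials $a^\pm_{j\alpha}(\psi)$ with nonnegative rational coefficients, with the following properties. On all of $\Delta$, $|y^0_j|<1-\delta/\gamma$. On $K$, the vector $u=(y-y^0)/\delta$ satisfies $|u_j|\leq1$ and
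\begin{equation}\label{eq:fixed}
u_j=\sum_\alpha(a^+_{j\alpha}-a^-_{j\alpha})\,u^\alpha,\qquad 0<W:=2\sum_{j,\alpha}(a^+_{j\alpha}+a^-_{j\alpha})\leq\frac1{32}.
\end{equation}

\noindent\textbf{Proof:} By Tietze's theorem, extend $y$ continuously to $\Delta$ with values in a compact subset of $(-1,1)^d$. By the Weierstrass theorem, choose $y^0$ within $\delta^2$ of this extension on $\Delta$, and a polynomial matrix $J(\psi)$ within $\delta$ of $(\partial_yE(y(\psi),\psi))^{-1}$ on $K$, both with rational coefficients. The bounds on $y^0$ and $u$ hold for small $\delta$.

On $K$, $u$ is a fixed point of the Newton map
\[
\Phi(u)=u-\delta^{-1}J\,E(y^0+\delta u,\psi),\qquad \Phi_j(u)=\sum_\alpha a_{j\alpha}(\psi)u^\alpha .
\]
Its constant term $-\delta^{-1}JE(y^0,\psi)$ is $O(\delta)$. Its linear part $\mathrm{Id}-J\,\partial_yE(y^0,\psi)$ is $O(\delta)$. Its coefficients of degree $k\geq2$ are $O(\delta^{k-1})$. These bounds are uniform on $K$, and the number of terms is bounded independently of $\delta$. Take a positive rational $\varepsilon=O(\delta)$ with every $|a_{j\alpha}|\leq\varepsilon$ on $K$, and put
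\[
a^\pm_{j\alpha}=\frac{(a_{j\alpha}\pm\varepsilon)^2+\varepsilon^2}{4\varepsilon}.
\]
The difference of these two polynomials is $a_{j\alpha}$, and their sum is at most $3\varepsilon/2$ on $K$. Both are positive on $\Delta$, so P\'olya's theorem applies. Small $\delta$ gives $W\leq1/32$. \hfill$\square$

\medskip
We next give a program that returns $0$ or $\pm1$ with mean $\gamma u_i$. It expands (\ref{eq:fixed}) as a branching process, a familiar way to represent polynomial equations \cite{mckean}. Each expansion leaves a factor $W$ to be supplied. These factors come from a killed random walk adapted from Huber's factory \cite{huber}.

The counters are $U_1,\dots,U_d,X,T$, with counts $m_1,\dots,m_d,n,t$. Symbols always denote current counts. To abort is to return $0$. To \emph{survive with probability} $\rho$ is to abort with probability $1-\rho$. Let
\[
g(z)=\frac{2(z+\kappa)}{z+2\kappa}\in[1,2).
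\]
\begin{enumerate}
\item Set $\sigma=+1$. Apply $\mathrm{test}(\cdot,1)$ to each counter. Each test either aborts or answers ``zero''. Then add one $U_i$.
\item Apply $\mathrm{test}(U_j,3)$ for $j=1,\dots,d$ in turn. If all answers are ``zero'', go to Step 3. At the first $j$ that answers ``nonzero'', choose a triple $(j',\alpha,\pm)$ with weights $a^\pm_{j'\alpha}$, and abort if $j'\neq j$. Multiply $\sigma$ by the chosen sign and add $\alpha_l$ molecules of each $U_l$. Survive with probability $1/g(n+1)$, add one $X$, and repeat Step 2.
\item Apply $\mathrm{test}(X,2(t+\kappa)^2-1)$. On ``zero'', survive with probability $(t+\kappa-1)/(t+\kappa)$ and return $\sigma$. On ``nonzero'', add one $T$, and then choose \emph{down} or \emph{up} with odds $g(t)W:1$. On down, repeat Step 3. On up, survive with probability $g(t)/g(t+n+l)$ for $l=1$ and again for $l=2$, add two $X$, and repeat Step 3.
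\end{enumerate}
Claim 2 provides all of these choices. The odds for the last four kinds are, in order,
\begin{gather*}
[\,n+1+2\kappa:n+1\,],\qquad[\,t+\kappa-1:1\,],\qquad[\,2(t+\kappa)W:t+2\kappa\,],\\
[\,(t+\kappa)(t+n+l+2\kappa):\kappa(n+l)\,].
\end{gather*}

\medskip\noindent\textbf{Claim 6:} Let $\psi\in K$, and start from any counts with total $N_0$. The program returns almost surely. Its duration, the time integral of the total count, and the square of the final total count all have expectation at most $C(1+N_0)^7$.

\noindent\textbf{Proof:} In Step 2 each test answers ``nonzero'' with probability at most $1/2$. So each pass is the last with probability at least $2^{-d}$, and the number of passes has a geometric tail.

Let $t_0\leq N_0$ be the count of $T$ on entering Step 3, and let $\tau$ be the number of passes of Step 3 that end by repeating it. Fix an integer $r\geq t_0+2\kappa$. A pass goes down with conditional probability at most $2W\leq1/16$. By the Chernoff bound, more than $r/4$ of the first $2r$ passes go down with probability at most $e^{-r/24}$.

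Suppose that at most $r/4$ go down and that $\tau\geq2r$. A completed pass changes $n$ by $-1$ if it goes down and by $+1$ if it goes up. So passes $r+1,\dots,2r$ each begin with at least $r/2$ molecules of $X$, and at least $3r/4$ of them go up. At the survival choice with $l=1$ in such a pass we have $n+1\geq r/2$ and $t+2\kappa\leq3r$. The program aborts there with probability
\[
\frac{\kappa(n+1)}{(t+2\kappa)(t+n+1+\kappa)}\geq\frac{\kappa}{21r}.
\]
The chance of surviving $3r/4$ such choices is at most $e^{-\kappa/28}<2^{-10}$. Hence
\[
\Prob(\tau\geq2r)\leq2^{-10}\,\Prob(\tau\geq r)+e^{-r/24}.
\]
With $r_0=t_0+2\kappa\geq400$, induction gives $\Prob(\tau\geq2^kr_0)\leq2^{-9k}$. Thus $\E\tau^7\leq C(1+N_0)^7$.

Number the passes of all steps consecutively. During pass $k$ the total count is at most $C(N_0+k)$. Every choice in the program has $\sum_jD_j\leq5$, and its weights have a sum bounded away from zero. By Claim 2, pass $k$, if it occurs, has conditional expected duration at most $C(N_0+k)^5$ and conditional expected integrated count at most $C(N_0+k)^6$. Summing over $k$ proves the claim. \hfill$\square$

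\medskip\noindent\textbf{Claim 7:} If $\psi\in K$ and the initial counts are independent with law $\nu$, the returned value has mean $\gamma u_i$.

\noindent\textbf{Proof:} By Claim 2, the successive positions in the program and the counts form a Markov chain whose law depends on the environment only through $\psi$. The sign does not affect this chain, so reversing $\sigma$ negates the expected returned value. By Claim 4, the two ways of answering ``zero'' for a nonempty counter therefore cancel.

Let $H_3(t,n)$ be the expected returned value from the start of Step 3 with $\sigma=+1$. Then $H_3(t,0)=(t+\kappa-1)/(t+\kappa)$. For $n\geq1$, with $\phi=g(t+1)W$,
\begin{equation}\label{eq:H3}
H_3(t,n)=\Big(1-\frac1{(t+\kappa)^2}\Big)\left[\frac{\phi}{1+\phi}H_3(t+1,n-1)+\frac1{1+\phi}\,\frac{g(t+1)^2\,H_3(t+1,n+1)}{g(t+n+1)g(t+n+2)}\right].
\end{equation}
The function
\[
V_3(t,n)=\frac{t+\kappa-1}{t+\kappa}\prod_{l=1}^n\big(g(t+l)W\big)
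\]
satisfies the same equations. To see this, substitute it into the bracket, which becomes
\[
\frac{t+\kappa}{t+\kappa+1}\cdot\frac{\phi+\phi^2}{1+\phi}\prod_{l=2}^n\big(g(t+l)W\big),
\]
and note that $(\phi+\phi^2)/(1+\phi)=\phi$. Both $H_3$ and $V_3$ are bounded by 1 in absolute value. The coefficients in (\ref{eq:H3}) are transition probabilities of the program. Iterating $k$ times therefore bounds $|H_3-V_3|$ by twice the probability of completing $k$ passes, which tends to zero by Claim 6. So $H_3=V_3$.

Let $H_2(m,n)$ be the expected returned value from the start of Step 2 with $t=0$ and $\sigma=+1$. Then $H_2(0,n)=H_3(0,n)$. If $j$ is the first index with $m_j\geq1$, and $e_j$ is the corresponding unit vector, then
\[
H_2(m,n)=\frac12\sum_\alpha\frac{a^+_{j\alpha}-a^-_{j\alpha}}{W/2}\cdot\frac{H_2(m-e_j+\alpha,\,n+1)}{g(n+1)}.
\]
By (\ref{eq:fixed}), the bounded function $u^mV_3(0,n)$ also solves these equations. The coefficients are dominated in absolute value by transition probabilities, so the same argument gives $H_2(m,n)=u^mV_3(0,n)$.

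Finally, a test with $h=1$ never answers ``nonzero''. So the expected returned value is zero unless all counters start empty, which has probability $\nu(0)^{d+2}$. In that case it is $H_2(e_i,0)=(1-1/\kappa)u_i$. \hfill$\square$

\medskip
Stage (a) of round $i$ now runs
\begin{equation}\label{eq:bit}
\mathrm{choose}\big[\,2\delta/\gamma\;:\;1-\delta/\gamma+y_i^0\;:\;1-\delta/\gamma-y_i^0\,\big],
\end{equation}
with the last two weights rewritten by P\'olya's theorem. On the first outcome it runs the program, replacing a returned $0$ by a fair random sign. On the second and third outcomes it takes $+1$ and $-1$. It sets $b=1$ if the sign is $+1$, and $b=0$ otherwise. If the counters start independent with law $\nu$, the sign has mean $\delta u_i+y_i^0=y_i$. Hence $\Prob(b=1)=c_i/(1+c_i)$.

If each $E_i$ involves only $c_i$ and $\psi$, we apply this subsection with $d=1$ to each coordinate and reuse the same three counters.

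\subsection{The Stationary Distribution}\label{si:stationary}
\noindent\textbf{Proof of Theorem 2:} A write fires at total rate $k_wM$, and the leader's next form does not depend on the pool. So the controller and the environment together form a Markov chain that is unaffected by $z=(s,p)$. Given its trajectory, $z$ follows the potentiated dbCRN, and one uniformly chosen pool molecule is replaced at each write. Every round has finitely many steps and ends with an exponential wait of rate $k_wM$. The rates of the dbCRN and the environment are bounded. Hence there is no explosion.

\emph{Regeneration.} Let $\xi$ record the counters and the state of the environment at the end of a round. Given the history through stage (a), the counters after stage (b) are independent with law $\nu$. Given the history through stage (c), the final state of the environment is obtained by running it from $x_0$ for an exponential time of rate $k_wM$. So $\xi$ has a fixed product law $\rho$, and it is independent of $b$ and of the history before the round.

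\emph{Invariance.} Begin a round with $(\xi,z)$ distributed as $\rho\otimes\Pi_c$. Until the write, $z$ evolves independently of the controller and the environment, and keeps the law $\Pi_c$. Just before the write, therefore, $z$, $b$ and the new value of $\xi$ are mutually independent. Under $\Pi_c$, pool $i$ is distributed as $M$ independent molecules, each in form 1 with probability $c_i/(1+c_i)$, independently of the rest of $z$. Replacing one of them by $b$ does not change this law. So the next round also begins with law $\rho\otimes\Pi_c$.

Let $\tau_d$ be the duration of $d$ rounds, and let $Y_t$ be the full state. By Claims 3 and 6, $\tau_d$ and the integrated count over these rounds have finite means. Since $Y_{\tau_d}$ has the law of $Y_0$, the measure
\[
\frac1{\E\tau_d}\,\E\int_0^{\tau_d}\mathbf 1\{Y_t\in\cdot\,\}\,dt
\]
is stationary. Indeed, advancing time by $h$ deletes the integral over $[0,h]$ and adds that over $[\tau_d,\tau_d+h]$, and the two have equal means. Within each round $z$ has law $\Pi_c$ given that round's controller and environment trajectory. The measure is therefore of the form $\omega\otimes\Pi_c$, with finite mean counts.

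\emph{Convergence.} Call a state \emph{clean} if round 1 is beginning, the counters are empty and the environment is at $x_0$. (For a bath, omit the last condition.) There are finitely many clean states, and by regeneration they are visited infinitely often from any start.

Any clean state can be reached from any other. Both values of $b$ always have positive probability by (\ref{eq:bit}). So the pools can be given any composition while the dbCRN happens not to fire. Since $M$ is at least the largest change of a trainable count, this enables each successive reaction on any path in $\Gamma$. Afterwards the pools can be set as desired.

The chain therefore enters a single closed communicating class almost surely. That class carries the stationary law, so it is positive recurrent, and the law of the chain converges in total variation. \hfill$\square$

\subsection{Optimal Parameters Are Regular Algebraic}\label{si:learning}
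\noindent\textbf{Proof of Theorem 1(a):} Choose a maximal set $A$ of trainable indices for which the functions $1$ and $s_i$, $i\in A$, are linearly independent on $\Gamma$. Setting $c_i=1$ for $i\notin A$ leaves the family $\{\pi_c\}$ unchanged and makes its parameters unique. By Birch's theorem, the optimal parameter solves
\[
\sum_{s\in\Gamma}\mu(s)\,\big(s_i-\langle s_i\rangle_\psi\big)\prod_{j=1}^d c_j^{s_j}=0\quad(i\in A),\qquad c_i-1=0\quad(i\notin A).
\]
At the solution, the Jacobian of the first group with respect to $(\log c_j)_{j\in A}$ is $Z(c)$ times the covariance matrix of $(s_i)_{i\in A}$ under $\pi_c$. This matrix is positive definite. So $c(\psi)$ is analytic for $\psi>0$ and satisfies (\ref{eq:regular}). Apply Theorem 2 with $K=\{\psi:\min_v\psi(v)\geq\eta\}$. \hfill$\square$

\medskip\noindent\textbf{Proof of Theorem 1(b):} The loss is continuous on the compact box $\Theta$. Let $\hat c(\psi)$ be its lexicographically first minimizer. This function is definable in the real field with exponentiation, which is o-minimal \cite{wilkie}. By cell decomposition \cite{dries}, a definable function on $\Delta$ is continuous outside a closed definable set of lower dimension. Call that set $\mathcal N_0$. It has measure zero.

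We next find equations for $\hat c$, using standard facts on semialgebraic sets \cite{bcr}. Write $D=\dim\Delta=|\mathcal V|-1$. The set $\mathcal M=\{\pi_c^V:c\in\Theta\}$ is semialgebraic over $\mathbb Q$ and consists of positive distributions. Partition it into finitely many smooth manifolds that are semialgebraic over $\mathbb Q$. If $q$ minimizes $\mathbb D(\psi\,\|\,q)$ over $\mathcal M$, it is a critical point on its own piece:
\[
\sum_v\psi(v)\,w(v)/q(v)=0\quad\text{for every vector $w$ tangent to that piece at $q$}.
\]
For fixed $q$ on a piece of dimension $k$, these are $k$ independent homogeneous linear conditions on $\psi\in\mathbb R^{\mathcal V}$. Their solutions in $\Delta$ have dimension at most $D-k$. The semialgebraic set of critical pairs $(\psi,q)$ therefore has dimension at most $D$.

Now $\hat c(\psi)$ is the lexicographically first point of $\Theta$ that maps to $q=\pi^V_{\hat c(\psi)}$, and this is a semialgebraic function of $q$. So for each $i$, all pairs $(\psi,\hat c_i(\psi))$ lie in a set that is semialgebraic over $\mathbb Q$ and has dimension at most $D$. Use $D$ of the coordinates of $\psi$ to regard it as a subset of $\mathbb R^{D+1}$. Having empty interior, it lies in the zero set of a nonzero polynomial $E_i(c_i,\psi)$ with rational coefficients, which we take to be squarefree.

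The polynomial $E_i$ must involve $c_i$, since otherwise it would vanish on all of $\Delta$. Its resultant with $\partial E_i/\partial c_i$ is then a nonzero polynomial in $\psi$. Outside the zero set $\mathcal N_i$ of that resultant, $\hat c_i(\psi)$ is a simple root. Put $\mathcal N=\mathcal N_0\cup\dots\cup\mathcal N_d$. On every compact $K\subset\Delta\setminus\mathcal N$, the map $\hat c$ is regular algebraic with one equation per coordinate, and Theorem 2 applies with three counters. \hfill$\square$

\subsection{Networks with Bounded Counts}\label{si:bounded}
\noindent\textbf{Proof of Theorem 3(a):} On a forest, the Boltzmann machine with the node marginals $\psi_a$ and edge marginals $\psi_{ab}$ of $\psi$ is
\[
\hat\pi(x)=\prod_a\psi_a(x_a)\prod_{\text{edges }ab}\frac{\psi_{ab}(x_a,x_b)}{\psi_a(x_a)\psi_b(x_b)}.
\]
Each optimal $c_i$ is thus a positive rational constant times a ratio of products of marginals. So $c_i=f_1/f_0$, where $f_0$ and $f_1$ have nonnegative rational coefficients. Use $\mathrm{choose}[f_1:f_0]$ for stage (a) and omit stage (b). The proof in SI \ref{si:stationary} applies unchanged. \hfill$\square$

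\medskip\noindent\textbf{Proof of Theorem 3(b):} The joint process is a finite Markov chain. Its rates are polynomials in $\psi$, and the same rates are positive for all $\psi>0$. Its absorption probabilities, and the stationary laws of its closed classes, solve nonsingular linear systems. So its long-run law is a rational function of $\psi$ whose denominator does not vanish for $\psi>0$. Since $\hat\pi$ is analytic, agreement on a set of positive measure would imply agreement for all $\psi>0$. It suffices to find a rational one-parameter family of positive $\psi$ along which $\hat\pi$ is not rational.

Take a shortest cycle, of length $r$. It has no chords. Let $\psi$ make the remaining nodes uniform and independent of the cycle. Then $\hat\pi$ is the optimum for the cycle times the uniform law, because this product lies in the model and has the right means. We may therefore assume that the graph is the cycle. We will use the fact that degrees of rational functions multiply under composition, so that a rational function of degree at least two has no rational inverse.

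Let $r=3$. Give weight $a>0$ to the state $000$ and weight 1 to the other seven, and normalize. Matching the pair marginals forces $\hat\pi(x)=\psi(x)+(-1)^{x_1+x_2+x_3}\zeta/(a+7)$ for some $\zeta$. In the model, the product of the probabilities of the four even states equals that of the four odd states. Hence
\[
a=\frac{(1-\zeta)^4}{(1+\zeta)^3}-\zeta .
\]
The right side has a triple pole, so $\zeta$, and with it $\hat\pi$, is not rational in $a$.

Let $r\geq4$. For $0<a<1$, let $\psi$ be the uniform law with weight $a$ plus the uniform law on the two constant states with weight $1-a$. The optimum is unique, so it is invariant under rotations and under flipping all nodes. Hence a state with $2j$ disagreeing edges has probability proportional to $\zeta^j$ for some $\zeta>0$. Matching the mean number of disagreeing edges gives
\[
a=\frac{4\zeta F'(\zeta)}{rF(\zeta)},\qquad F(\zeta)=\sum_j\binom r{2j}\zeta^j=\frac{(1+\sqrt\zeta)^r+(1-\sqrt\zeta)^r}{2}.
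\]
The polynomial $F$ has the $\lfloor r/2\rfloor\geq2$ distinct nonzero roots $-\tan^2\frac{(2j-1)\pi}{2r}$, $1\leq j\leq\lfloor r/2\rfloor$, and each is a pole of $a(\zeta)$. So $\zeta$ is not rational in $a$. Since $\zeta$ is a ratio of two entries of $\hat\pi$, neither is $\hat\pi$. \hfill$\square$

\end{document}
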